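# How Many Estimators Does a Node Need? Minimal Memory for Model-Based Event-Triggered Coupling of Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-based event-triggered synchronization, a node predicts the sum of the outputs of its $d$ neighbours between their broadcasts. This paper determines the least state dimension of an exact, continuously initialized estimator of this sum, for real analytic node dynamics. For all large $d$ it equals $\nu d+c$. Here $\nu$ is the dimension of a smallest nonlinear subsystem in a local normal form of the node, and $c$ is that of the linear subsystem it drives. The dimension is therefore bounded in $d$ if and only if the node can be immersed in a linear system. For observable chaotic nodes with bounded trajectories, predicting the average within a small fixed tolerance takes a dimension of order $\min\{d,T\}$, where $T$ is the longest silence allowed. Synchronization itself costs less. If the continuously coupled network synchronizes exponentially and robustly, then three estimators per node, with a dwell time and a time-out, give local exponential synchronization over ideal links, whatever the degrees.

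## 1 Introduction

Event-triggered control (ETC) lets the nodes of a dynamical network synchronize while exchanging data only at isolated instants (see Nowzari et al. (2019) for a survey). When the common trajectory keeps moving, a held sample soon becomes wrong, even in a synchronized network. The usual remedy is for each node to predict its neighbours between broadcasts by integrating copies of their dynamics. This trades communication for memory and computation, and raises the question of how much memory is needed.

For linear nodes, earlier model-based schemes keep $d_i+1$ estimators in a node with $d_i$ neighbours (e.g., Garcia et al. (2014); Yang et al. (2016)). Liu et al. (2017) found that two are enough. In their scheme each node broadcasts the correction to its own prediction, and each receiver adds all corrections into one estimator. The same device is used in compressed gossip (Koloskova et al., 2019) and in the simulation of linear synapses (Lytton, 1996). It rests on superposition.

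For nonlinear nodes, model-based designs return to one estimator per neighbour (e.g., Liuzza et al. (2016)). Realization theory suggests one way out: a system with a finite-dimensional observation space can be immersed in a linear system (Fliess and Kupka, 1983), where superposition applies again. To our knowledge, it has not been established whether any other compression is possible, or what lies between one estimator and $d_i$ of them.

This paper answers these questions. There are three contributions. Firstly, for analytic nodes we find the least order of an exact, continuously initialized neighbour estimator for every degree $d$. For large $d$ it is $\nu d+c$, and the two integers come from a local decomposition of the node into a nonlinear core and a linear part (Theorem 1). The core must be stored once per neighbour, whereas the linear part is shared. For observable Lur'e systems with a polynomial nonlinearity, and for the Lorenz system with its first state as output, no state can be saved at all (Proposition 1). Secondly, for observable chaotic nodes with bounded trajectories, the obstruction survives a small fixed tolerance, and we determine the trade-off between memory and silence up to constant factors (Theorem 2). Thirdly, we show that these lower bounds on reproducing the coupling do not obstruct synchronization. Under a robustness assumption on the continuous network, three estimators and a distributed event-triggering rule (ETR) achieve it locally over ideal links (Theorem 3).

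## 2 Network Model and Preliminaries

*Notation*: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The differential of a function $\psi$ is $\mathrm d\psi$, and $L_f\psi=\mathrm d\psi\,f$ is its derivative along a vector field $f$. The flow of $f$ is $\phi_t$, and $v(t^-)$ is the left limit of a signal $v$. The graph has nodes $1,\dots,N$ and weights $a_{ij}\ge0$, with $a_{ii}=0$, and may be directed. Node $j$ is a neighbour of node $i$ if $a_{ij}>0$. We write $l_{ii}=\sum_ja_{ij}$ and assume $l_{ii}>0$.

The nodes obey

$$\dot x_i=f(x_i)+Bu_i, \tag{1}$$

with states $x_i\in X\subseteq\mathbb R^n$ and outputs $g(x_i)\in\mathbb R^p$. The set $X$ is open and convex, and solutions of $\dot x=f(x)$ remain in $X$ for all $t\ge0$. Except in Section 4, $f$ and $g$ are real analytic. Continuous coupling means $u_i=z_i$, where

$$z_i=\sum\nolimits_ja_{ij}\big(g(x_j)-g(x_i)\big). \tag{2}$$

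Under model-based ETC, node $j$ broadcasts at times $0=t^j_0<t^j_1<\cdots$, and its prediction satisfies

$$\dot{\hat x}_j=f(\hat x_j)\ \text{ on }[t^j_k,t^j_{k+1}),\qquad \hat x_j(t^j_k)=x_j(t^j_k). \tag{3}$$

The coupling (2) is replaced by $\hat z_i=S_i-l_{ii}\,g(\hat x_i)$, where $S_i=\sum_ja_{ij}g(\hat x_j)$.

Fix a node, number its neighbours $1,\dots,d$, and call their weights $a_1,\dots,a_d$. The signal this node has to generate is

$$S(t)=\sum\nolimits_{j=1}^da_j\,g(\hat x_j(t)). \tag{4}$$

A packet sent by $j$ at time $t>0$ may contain $j$, the old prediction $\hat x_j(t^-)$, the new state $x_j(t)$, and the time elapsed since the previous broadcast of $j$. Packets are neither lost nor delayed. Simultaneous packets are processed one at a time.

**Definition 1.** A *neighbour estimator* consists of a separable metric state space $Z$, a continuous map $\iota:X^d\to Z$ that sets its state from $(x_1(0),\dots,x_d(0))$, and deterministic rules for its evolution between packets, its jumps at packets, and its output. The rules may depend on time. The *order* of the estimator is the covering dimension of $Z$. It is *exact* if its output equals $S(t)$ for all initial states and all locally finite sequences of broadcasts. The least order of an exact estimator is denoted by $m(d)$.

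**Remark 1.** An estimator with $m$ real state variables has order at most $m$. Its rules need not be smooth or resemble $f$. Continuity of $\iota$ excludes devices such as interleaving the digits of several numbers. Storing every $\hat x_j$ gives $m(d)\le nd$, and for linear $f$ and $g$ the scheme of Liu et al. (2017) gives $m(d)\le n$.

We use two facts from dimension theory.

**(D1)** If a continuous map from $[0,1]^k$ to a separable metric space $Z$ sends every two opposite faces to disjoint sets, then $\dim Z\ge k$ (Engelking, 1978, Theorems 1.7.9 and 1.8.1).

**(D2)** Let $\Sigma$ map an open subset of a Euclidean space into $\mathbb R^{\mathbb N}$ with the product topology. If its components are smooth and their differentials span at most $r$ dimensions at each point, then its image has dimension at most $r$.

To obtain (D2), let $Q$ be compact. Each projection of $\Sigma(Q)$ on finitely many coordinates has Hausdorff dimension at most $r$ (Federer, 1969, Theorem 3.4.3), and hence covering dimension at most $r$ (Hurewicz and Wallman, 1941, Chapter VII). This bound passes to inverse limits of compact metric spaces and to countable unions of closed sets (Engelking, 1978, Theorems 1.13.4 and 1.5.3).

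Finally, a family of analytic differentials on a connected open set attains its maximal rank on an open dense subset, because a nonzero analytic minor cannot vanish on an open set.

## 3 Minimal Estimators

Let $\mathcal F$ be the observation space of the isolated node, that is, the real linear span of the components of $L_f^kg$, $k\ge0$. For $\xi=(\xi_1,\dots,\xi_d)\in X^d$, define a linear map $J_\xi$ on $\mathcal F$ and an integer $r_d$ by

$$J_\xi\psi=\big(\mathrm d\psi(\xi_1),\dots,\mathrm d\psi(\xi_d)\big),\qquad r_d=\max_\xi\operatorname{rank}J_\xi. \tag{5}$$

The first lemma reduces the problem to the study of these ranks.

**Lemma 1.** *For all $d\ge1$ and all positive weights, $m(d)=r_d$.*

**Proof.** Put

$$\Sigma(\xi)=\Big(\sum\nolimits_ja_jL_f^kg(\xi_j)\Big)_{k\ge0}.$$

This is the sequence of derivatives at $t=0$ of $\sum_ja_jg(\phi_t(\xi_j))$. Since the weights are nonzero, the differentials of its components span $\operatorname{rank}J_\xi$ dimensions at $\xi$.

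By the inverse function theorem, $\Sigma$ is injective on some cube $Q\subset X^d$ of dimension $r_d$. Consider an exact estimator. If $\iota(\xi)=\iota(\xi')$, then the outputs for $\xi$ and $\xi'$ agree as long as no packet arrives, so $\Sigma(\xi)=\Sigma(\xi')$. Thus $\iota$ is injective on $Q$, and (D1) gives $\dim Z\ge r_d$.

Conversely, take $Z=\Sigma(X^d)$ and let the state be $\Sigma(\hat x_1(t),\dots,\hat x_d(t))$. Between packets $S$ is analytic in $t$, so its derivatives at one instant determine its derivatives at later instants. A packet from $j$ adds

$$a_j\big(L_f^kg(x_j(t))-L_f^kg(\hat x_j(t^-))\big)_{k\ge0}$$

to the state. The output is the entry $k=0$. This estimator is exact, and $\dim Z\le r_d$ by (D2). $\square$

For a subspace $W\subseteq\mathcal F$, write $\mathrm dW(x)=\{\mathrm d\psi(x):\psi\in W\}$ and $\operatorname{rk}W=\max_x\dim\mathrm dW(x)$. The usual observability rank is $\operatorname{rk}\mathcal F$. We need the part of it that cannot be removed by finitely many linear conditions:

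$$\nu=\min\{\operatorname{rk}W:\ W\subseteq\mathcal F\text{ has finite codimension}\}. \tag{6}$$

Clearly $0\le\nu\le n$. The main result is the following.

**Theorem 1.** *There is an integer $c\ge0$ with the following properties.*

*(i) For all $d\ge1$ one has $\nu d\le m(d)\le\nu d+c$. If also $d\ge c$, then*

$$m(d)=\nu d+c. \tag{7}$$

*(ii) There are an analytic map $\zeta:X\to\mathbb R^c$ and constant matrices $H$, $C$ such that, near each point of an open dense subset of $X$, the isolated node satisfies*

$$\dot\eta=F(\eta),\qquad\dot\zeta=H\zeta+G(\eta),\qquad g=C\zeta+h(\eta) \tag{8}$$

*for an analytic submersion $\eta$ into $\mathbb R^\nu$ and analytic maps $F,G,h$. No analytic representation of the form (8), on any nonempty open set, has an $\eta$ of dimension less than $\nu$.*

*(iii) The sequence $m(d)$ is bounded if and only if the node can be immersed in a linear system, that is, $L_f\Psi=\bar H\Psi$ and $g=\bar C\Psi$ for some analytic map $\Psi$ from $X$ to a Euclidean space and constant matrices $\bar H,\bar C$. Otherwise $m(d)\ge d$ for every $d$.*

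**Proof.** Let $W_0$ attain the minimum in (6). Let $U$ be the open dense set on which $E(x)=\mathrm dW_0(x)$ has dimension $\nu$. On $U$, the space $E(x)$ depends continuously on $x$. Define

$$\mathcal F_0=\{\psi\in\mathcal F:\ \mathrm d\psi(x)\in E(x)\text{ for all }x\in U\}.$$

This subspace contains $W_0$, so it has finite codimension, which we call $c$. Choose a complement $\mathcal F_1$ of $\mathcal F_0$ in $\mathcal F$, and let the components of $\zeta$ be a basis of $\mathcal F_1$. The minimality in (6) gives the following property.

**(P)** If $W\subseteq\mathcal F_0$ has finite codimension, then $\mathrm dW(x)=E(x)$ on an open dense subset of $U$.

We first prove (i). For $\xi\in U^d$ put $E_\xi=E(\xi_1)\times\cdots\times E(\xi_d)$. Then $J_\xi\mathcal F_0\subseteq E_\xi$, so $\operatorname{rank}J_\xi\le\nu d+c$. Since $U^d$ is dense, $r_d\le\nu d+c$.

We claim that some $\xi\in U^d$ satisfies

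$$J_\xi\mathcal F_0=E_\xi. \tag{9}$$

For $d=1$ any point of $U$ will do. Suppose that (9) holds for $\xi_1,\dots,\xi_{d-1}$. The functions in $\mathcal F_0$ whose differentials vanish at these points form a subspace $W$ of finite codimension. By (P), there is $\xi_d\in U$ with $\mathrm dW(\xi_d)=E(\xi_d)$. We can therefore prescribe the differential at $\xi_d$ without changing it at the earlier points, which proves the claim. By analyticity, (9) then holds on a dense subset of $U^d$. In particular $r_d\ge\nu d$.

Now let $d\ge c$. For every nonzero $\psi\in\mathcal F_1$ there is $x\in U$ with $\mathrm d\psi(x)\notin E(x)$. Choose $\xi_1,\xi_2,\dots$ successively so that each new point lowers the dimension of

$$\{\psi\in\mathcal F_1:\ \mathrm d\psi(\xi_j)\in E(\xi_j)\text{ for all points chosen so far}\}.$$

After at most $c$ steps this space is zero. Adding arbitrary points of $U$, we obtain $\xi\in U^d$ such that

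$$\psi\in\mathcal F_1,\ J_\xi\psi\in E_\xi\ \Longrightarrow\ \psi=0. \tag{10}$$

Condition (10) is open in $\xi$, so some $\xi$ satisfies both (9) and (10). At that point $\operatorname{rank}J_\xi=\nu d+c$. Lemma 1 now gives (i).

For (ii), consider $W=\{\psi\in\mathcal F_0:L_f\psi\in\mathcal F_0\}$. It is the kernel of a linear map from $\mathcal F_0$ to the finite-dimensional space $\mathcal F/\mathcal F_0$, so (P) applies. At each point of an open dense subset of $U$ we can thus choose $\eta_1,\dots,\eta_\nu\in W$ whose differentials form a basis of $E$. Complete them to analytic coordinates on a small box in $U$. On this box every member of $\mathcal F_0$ depends on $\eta$ only. In particular, $L_f\eta=F(\eta)$. Decomposing the components of $L_f\zeta$ and $g$ according to $\mathcal F=\mathcal F_1\oplus\mathcal F_0$ gives the other two equations of (8).

Suppose that (8) holds on some open set with other maps $\eta',\zeta'$. By induction on the number of derivatives, every $\psi\in\mathcal F$ is there the sum of a linear function of $\zeta'$ and an analytic function of $\eta'$. Those $\psi$ for which the linear term can be taken to be zero form a subspace of finite codimension and of rank at most $\dim\eta'$. Hence $\dim\eta'\ge\nu$.

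Finally, (i) shows that $m(d)$ is bounded if $\nu=0$ and is at least $d$ otherwise. A subspace of rank zero consists of constants, so $\nu=0$ if and only if $\dim\mathcal F<\infty$. In that case a basis of $\mathcal F$ provides $\Psi$. Conversely, the components of any such $\Psi$ span a space containing $\mathcal F$. This proves (iii). $\square$

**Remark 2.** Wherever (8) is valid, it gives an explicit estimator with $\nu d+c$ states. The node keeps one copy $\hat\eta_j$ of the core per neighbour and a single vector $\hat\zeta=\sum_ja_j\zeta(\hat x_j)$:

$$\dot{\hat\eta}_j=F(\hat\eta_j),\qquad\dot{\hat\zeta}=H\hat\zeta+\sum\nolimits_ja_jG(\hat\eta_j),\qquad S=C\hat\zeta+\sum\nolimits_ja_jh(\hat\eta_j).$$

A packet from $j$ resets $\hat\eta_j$ and adds $a_j(\zeta(x_j(t))-\zeta(\hat x_j(t^-)))$ to $\hat\zeta$. The scheme of Liu et al. (2017) corresponds to $\nu=0$, and the scheme with one full estimator per neighbour to $\nu=n$. Intermediate growth of $m(d)$, such as $\log d$ or $\sqrt d$, never occurs.

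**Remark 3.** The cube $Q$ in Lemma 1 can be placed in any open subset of $X^d$, and the silent interval can be arbitrarily short. The lower bound therefore holds under any dwell time and arbitrarily close to synchrony. It also has a digital form that needs no continuity. A tangent vector annihilated by the differentials of all samples of $S$ on a silent interval is annihilated by $\mathrm d\Sigma$. Hence $r_d$ scalar samples define a bi-Lipschitz map on a small cube of dimension $r_d$. Counting separated points shows that accuracy $\varepsilon$ requires at least $r_d\log_2(1/\varepsilon)-O(1)$ bits as $\varepsilon\to0$, with $d$ and the interval fixed.

**Remark 4.** Lemma 1 applies the idea of minimal realization (Sussmann, 1977) to $d$ copies of a node. Ranks such as (5) also give the dimensions of secant varieties (Zak, 1993) and of minimal sufficient statistics (Barankin and Katz, 1959). Part (iii) is analogous to the Darmois–Koopman–Pitman theorem, and Wagstaff et al. (2019) prove a related bound for sum representations of sets. The additional step in Theorem 1 is that the slope of these ranks is the dimension of an autonomous subsystem, which drives the rest of the observed dynamics through a linear equation.

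We next allow an error. Take unit weights, and let $\Omega\subset X$ be a compact convex set such that the solutions starting in $\Omega$ remain in a compact subset of $X$. Suppose that all initial and broadcast states lie in $\Omega$, and that consecutive broadcasts of each neighbour are at most $T$ apart. Let $m_\varepsilon(d,T)$ be the least order of an estimator whose output is then always within $\varepsilon d$ of $S(t)$. Thus the average output is predicted within $\varepsilon$.

**Theorem 2.** *Let $M>0$ bound $\|L_fg\|$ along the solutions starting in $\Omega$. Then*

$$m_\varepsilon(d,T)\le\min\big\{nd,\ p(\lceil MT/\varepsilon\rceil+1)\big\}. \tag{11}$$

*Suppose further that $\Omega$ contains a compact invariant set $\Lambda$ of positive topological entropy, and that distinct points of $\Lambda$ produce distinct outputs on $[0,\infty)$. Then there are $\varepsilon_0,c_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$, $d\ge1$ and $T>0$,*

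$$m_\varepsilon(d,T)\ge\lfloor c_0\min\{d,T\}\rfloor. \tag{12}$$

**Proof.** The bound $nd$ is clear. For the other bound in (11), we store future instants instead of neighbours. Put $\Delta=\varepsilon/M$, and let $t_j$ be the latest broadcast time of $j$. For each grid point $l\Delta\in(t,t+T+\Delta]$, keep a register containing

$$\sum_{j:\ l\Delta\le t_j+T+\Delta}g\big(\phi_{l\Delta-t}(\hat x_j(t))\big).$$

There are at most $\lceil T/\Delta\rceil+1$ registers. They are constant between packets, and a register entering the window starts at zero. Suppose that $j$ broadcasts at $t$ and previously did so at $t'$. The node adds $g(\phi_{l\Delta-t}(x_j(t)))$ to every register, and subtracts $g(\phi_{l\Delta-t}(\hat x_j(t^-)))$ from those with $l\Delta\le t'+T+\Delta$. Its output is the first register. For this register $l\Delta\le t+\Delta\le t_j+T+\Delta$ for all $j$, so it includes every neighbour. It therefore differs from $S(t)$ by at most $dM\Delta=\varepsilon d$.

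For (12) we use the following result (Huang and Ye, 2006; Kerr and Li, 2007). If a homeomorphism of a compact metric space has positive entropy, then there are points $q_0\ne q_1$ such that any neighbourhoods $V_0\ni q_0$ and $V_1\ni q_1$ have an independence set of positive density. This is a set of integer times such that, on each of its finite subsets, every pattern of visits to $V_0$ and $V_1$ is realized by some orbit.

Apply this to $\phi_1$ on $\Lambda$. Some output component, say $g_1$, separates $q_0$ and $q_1$ at some time $t^*\ge0$. Label them so that $q_1$ gives the larger value, and take $V_0,V_1$ small. Finite independence sets can be translated because $\Lambda$ is invariant. We obtain $y_0\in\mathbb R$ and $\delta,b>0$ with the following property. For every $k\ge1$ there are times $s_1,\dots,s_k\in[0,bk)$ and points $x_\sigma\in\Lambda$, $\sigma\in\{0,1\}^k$, such that

$$(2\sigma_l-1)\big(g_1(\phi_{s_l}(x_\sigma))-y_0\big)\ge\delta,\qquad l=1,\dots,k. \tag{13}$$

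Let $\bar g\ge\delta$ bound $|g_1-y_0|$ along the solutions starting in $\Omega$. Set $c_0=\min\{1/b,\delta/(4\bar g)\}$ and $k=\lfloor c_0\min\{d,T\}\rfloor$. We may assume $k\ge1$.

Extend $\sigma\mapsto x_\sigma$ multi-affinely to a continuous map $\chi:[0,1]^k\to\Omega$. For $v\in[0,1]^k$, start neighbour $j$ at

$$\xi_j(v)=\chi\big(\operatorname{sat}(dv_1-j+1),\dots,\operatorname{sat}(dv_k-j+1)\big),$$

where $\operatorname{sat}$ clips to $[0,1]$. Let all neighbours be silent on $(0,T)$. In each coordinate at most one $j$ has a fractional argument, so at least $d-k$ neighbours start at points $x_\sigma$. If $v_l=1$, all of these have $\sigma_l=1$. By (13), the first component of $S(s_l)/d$ is then at least

$$y_0+\delta-2\bar gk/d\ \ge\ y_0+\delta/2.$$

If $v_l=0$, it is likewise at most $y_0-\delta/2$. For $\varepsilon<\varepsilon_0=\delta/2$, no initial estimator state can serve both cases. Thus $v\mapsto\iota(\xi(v))$ sends opposite faces to disjoint sets, and (D1) gives (12). $\square$

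**Remark 5.** For a fixed small tolerance, (11) and (12) agree up to constant factors once $\min\{d,T\}$ is large. Under the assumptions of Theorem 2, a node whose memory is small compared with its degree therefore needs broadcasts at a rate at least inversely proportional to that memory. The idea that averaging turns entropy into dimension comes from the study of induced maps on measures (Glasner and Weiss, 1995; Burguet and Shi, 2022).

## 4 Event-Triggered Control

Asymptotic synchronization only requires the error in $S_i$ to be small relative to the disagreement between nodes. Near synchrony, the mean of several solutions solves $\dot x=f(x)$ up to a quadratic term. The node dynamics may amplify this term, so the estimator must be renewed regularly. We do this without identifying the senders or requesting data from them.

In this section $X=\mathbb R^n$, and analyticity is replaced by the assumption that $f$, $g$ and their first derivatives are Lipschitz with a constant $\ell$. Consecutive broadcasts of each node are at most $T$ apart.

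Besides (3), node $i$ runs two *accumulators*. The accumulator opened at time $kT$, $k\ge0$, has a state $\mu\in\mathbb R^n$ and a weight $\alpha$, initially zero. It processes the packets arriving in $(kT,(k+2)T)$, and obeys $\dot\mu=f(\mu)$ between packets once $\alpha>0$. Suppose that a packet arrives at $t$ from a neighbour $j$ whose previous broadcast was at $t'$. The update is

$$\begin{aligned}
t'\le kT:&\quad\alpha^+=\alpha+a_{ij},&&\mu^+=\big(\alpha\mu+a_{ij}x_j(t)\big)/\alpha^+,\\
t'>kT:&\quad\alpha^+=\alpha,&&\mu^+=\mu+a_{ij}\big(x_j(t)-\hat x_j(t^-)\big)/\alpha.
\end{aligned} \tag{14}$$

By time $(k+1)T$, each neighbour has used the first line exactly once. The accumulator is *active* on $[(k+1)T,(k+2)T)$ and is then discarded. On $[0,T)$, the active accumulator starts from the weighted mean of the neighbours' initial states, has $\alpha=l_{ii}$, and uses only the second line of (14). The two accumulators together need $2n+1$ real variables and a clock.

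Let $\mu_i$ be the state of the active accumulator, and let $e_i=\hat x_i-x_i$. We use the input

$$u_i=l_{ii}\big(g(\mu_i)-g(\hat x_i)\big) \tag{15}$$

and an ETR of the type proposed by Liu et al. (2017), with a time-out added:

$$t^i_{k+1}=\min\Big\{t^i_k+T,\ \inf\{t\ge t^i_k+\tau:\ \|e_i(t)\|>\rho\|u_i(t)\|\}\Big\}. \tag{16}$$

Write $D(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. For a rate $\gamma>0$, put $|v|_t=\sup_{0\le s\le t}e^{\gamma s}\max_i\|v_i(s)\|$, and define $|D|_t$ in the same way.

**Assumption 1.** There are $\gamma>0$, $C_0\ge1$, $R_0\in(0,\infty]$ and a set $X_0\subseteq\mathbb R^n$ such that network (1), with $u_i=z_i+w_i$ and all $x_i(0)\in X_0$, satisfies

$$|D|_t\le C_0\big(D(0)+|w|_t\big)\quad\text{whenever}\quad D(0)+|w|_t\le R_0. \tag{17}$$

This is exponential synchronization of the continuous network, robust to input errors $w_i$. It holds with $R_0=\infty$ if a positive definite quadratic form $V$ in the differences $x_i-x_1$ satisfies $\dot V\le-4\gamma V$ along that network. Indeed, with input errors the derivative of $\sqrt V$ is at most $-2\gamma\sqrt V$ plus a constant times $\max_i\|w_i\|$.

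Define

$$\beta(t)=|D|_t+2|e|_t,\qquad C_1=\ell\max_il_{ii},\qquad\kappa=2T\ell e^{2(\ell+\gamma)T}.$$

Let $\kappa_g=0$ if $g$ is linear, and $\kappa_g=1$ otherwise. The next lemma compares (15) with the exact model-based coupling.

**Lemma 2.** *For all $t\ge0$,*

$$|u-\hat z|_t\le C_1(\kappa+\kappa_g)\min\{\beta(t),\beta(t)^2\}. \tag{18}$$

**Proof.** Write $\beta=\beta(t)$ and $\tilde\beta=\min\{\beta,\beta^2\}$. At any time $s\le t$, two predictions $\hat x_j$ differ by at most $\beta e^{-\gamma s}$.

Consider an accumulator with $\alpha>0$. Let $\mathcal J$ be the set of neighbours it has included, and put $\bar x=\alpha^{-1}\sum_{j\in\mathcal J}a_{ij}\hat x_j$. The error $\mu-\bar x$ starts at zero. The first line of (14) multiplies it by $\alpha/\alpha^+\le1$, and the second leaves it unchanged. The Lipschitz bound on $f$ and Taylor's formula at $\bar x$, in which the linear terms cancel, give

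$$\Big\|f(\bar x)-\alpha^{-1}\sum\nolimits_{j\in\mathcal J}a_{ij}f(\hat x_j)\Big\|\le\ell\tilde\beta e^{-\gamma s}. \tag{19}$$

Between packets we therefore have $\|\dot\mu-\dot{\bar x}\|\le\ell\|\mu-\bar x\|+\ell\tilde\beta e^{-\gamma s}$. An accumulator lives for at most $2T$, so Gronwall's inequality yields $\|\mu-\bar x\|\le\kappa\tilde\beta e^{-\gamma s}$.

The active accumulator includes all neighbours, and

$$u_i-\hat z_i=l_{ii}\big(g(\mu_i)-g(\bar x)\big)+\big(l_{ii}g(\bar x)-S_i\big).$$

The first term has norm at most $C_1\kappa\tilde\beta e^{-\gamma s}$. The second vanishes for linear $g$. In general it has norm at most $C_1\tilde\beta e^{-\gamma s}$, by (19) with $g$ in place of $f$. $\square$

**Theorem 3.** *Under Assumption 1 there are $\rho^*,\tau^*>0$ with the following property. For all $0<\rho\le\rho^*$, $0<\tau\le\tau^*$ and $T\ge\tau$, there is $R>0$ such that network (1) with (3) and (14)–(16) satisfies*

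$$D(t)\le2C_0e^{-\gamma t}D(0),\qquad t\ge0, \tag{20}$$

*whenever all $x_i(0)\in X_0$ and $D(0)\le R$. The broadcasts of each node are at least $\tau$ apart. If $g$ is linear and $R_0=\infty$, one can take $R=\infty$ for all sufficiently small $T$.*

**Proof.** The dwell time is built into (16). Since $f$ and $g$ are Lipschitz, solutions exist for all time and $\beta(t)$ is finite. The function $\beta$ is continuous, because $D$ is continuous and each $e_i$ jumps only to zero. Also $\beta(0)=D(0)$.

Choose $\varepsilon\in(0,1]$ with

$$\big(C_0(4C_1^2+C_1)+4C_1\big)\varepsilon\le1/2. \tag{21}$$

Take $\rho^*=\varepsilon$, and take $\tau^*$ with $\|B\|\tau^*e^{(\ell+\gamma)\tau^*}\le\varepsilon$. After the dwell time, (16) enforces $\|e_i\|\le\rho\|u_i\|$. During the dwell time, $\|\dot e_i\|\le\ell\|e_i\|+\|B\|\|u_i\|$ and $e_i$ starts at zero. The two cases together give

$$|e|_t\le\varepsilon|u|_t. \tag{22}$$

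Suppose that $\beta=\beta(t)$ satisfies

$$(\kappa+\kappa_g)\min\{1,\beta\}\le\varepsilon,\qquad\beta\le R_0/2. \tag{23}$$

Since $|\hat z|_t\le C_1\beta$, Lemma 2 gives $|u|_t\le2C_1\beta$. Then (22) gives $|e|_t\le2C_1\varepsilon\beta$. For $w=u-z$ we obtain

$$|w|_t\le|u-\hat z|_t+2C_1|e|_t\le(C_1+4C_1^2)\varepsilon\beta\le\beta/2.$$

As $D(0)\le\beta$, inequality (17) applies. Together with (21), it yields

$$\beta\le C_0D(0)+C_0|w|_t+2|e|_t\le C_0D(0)+\beta/2.$$

Thus (23) implies $\beta(t)\le2C_0D(0)$.

Put $\beta^*=\min\{R_0/2,\varepsilon/(\kappa+1)\}$ and $R=\beta^*/(3C_0)$, and let $D(0)\le R$. As long as $\beta(t)\le\beta^*$, condition (23) holds and hence $\beta(t)\le2\beta^*/3$. By continuity, $\beta$ never reaches $\beta^*$, and (20) follows. If $\kappa_g=0$, $R_0=\infty$ and $T$ is so small that $\kappa\le\varepsilon$, then (23) holds for every $\beta$, so no restriction on $D(0)$ is needed. $\square$

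**Remark 6.** The bounds $\rho^*,\tau^*$ and the rate $\gamma$ do not depend on $T$. Only the radius $R$ does. As in Liu et al. (2017), the parameters depend on global properties of the network. In their scheme, an error in the neighbour estimator follows the free node dynamics and is never corrected. Here a corrupted accumulator is discarded within $2T$. Sustained packet loss is not covered by Theorem 3.

## 5 Examples

We first give a test for $\nu=n$. It uses truncation by weights, a standard tool in singularity analysis (Goriely, 2001). In this section, subscripts on $x$ denote the coordinates of one node.

Let $f$ be polynomial, and let $x_1$ be one of the output components. Give $x_i$ a weight $\omega_i>0$, and suppose that every monomial of $f_i$ has weight at most $\omega_i+1$. Let $f^0_i$ consist of the monomials of $f_i$ with weight exactly $\omega_i+1$.

**Lemma 3.** *Suppose that, along some local solution of $\dot x=f^0(x)$ in $\mathbb R^n$, the first component $v_1(t)$ of every nonzero solution $v$ of the variational equation is not a polynomial in $t$. Then $\nu=n$.*

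**Proof.** Suppose that $W\subseteq\mathcal F$ has finite codimension and rank less than $n$. Requiring $L_f^kP(L_f)x_1\in W$ for $k=0,\dots,n-1$ imposes finitely many linear conditions on a polynomial $P$. Hence some monic $P$, of degree $k_0$ say, meets them. The Jacobian determinant of these $n$ functions is the zero polynomial.

The operator $L_f$ raises weights by at most one. So $L_f^kP(L_f)x_1$ equals $L_{f^0}^{k_0+k}x_1$ plus terms of weight less than $\omega_1+k_0+k$. Taking the part of highest weight in the determinant shows that the forms $\mathrm dL_{f^0}^{k_0+k}x_1$, $k=0,\dots,n-1$, are linearly dependent over the rational functions. One of them is thus a combination of its predecessors. Differentiating this relation repeatedly along $f^0$ shows that all later forms are combinations of the same predecessors.

All $n\times n$ minors of the family $\mathrm dL_{f^0}^kx_1$, $k\ge k_0$, therefore vanish identically. At every point, some $v(0)\ne0$ is annihilated by the whole family. Since $v_1$ is analytic and $v_1^{(k)}(0)=(\mathrm dL_{f^0}^kx_1)\,v(0)$, the function $v_1$ is a polynomial. This contradicts the hypothesis. $\square$

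**Proposition 1.** *In each of the following cases, $m(d)=nd$ for all $d\ge1$.*

*(a) The node is a Lur'e system $f(x)=Ax+b_0+b\,\varphi(Kx)$, where $K$ is a row vector, $(K,A)$ is observable, $b\ne0$, $\varphi$ is a polynomial of degree $k\ge2$, and $Kx$ is an output component.*

*(b) The node is the Lorenz system $f(x)=(\theta_1(x_2-x_1),\ \theta_2x_1-x_2-x_1x_3,\ x_1x_2-\theta_3x_3)$ with positive parameters, and $x_1$ is an output component.*

**Proof.** By Theorem 1 and Remark 1, it suffices to verify the hypothesis of Lemma 3. Let $\mathcal I$ denote integration from $0$ to $t$.

(a) In observer coordinates, $x_1=Kx$ and

$$\dot x_i=x_{i+1}+\bar a_ix_1+b_{0i}+b_i\varphi(x_1),\qquad x_{n+1}=0.$$

Let $l\ge1$ be the first index with $b_l\ne0$, and take $\omega_i=l/(k-1)+i-1$. Then $f^0$ is a chain of integrators with one additional term $\lambda x_1^k$, $\lambda\ne0$, in equation $l$. One of its solutions, and the variations along that solution, satisfy

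$$x_1=t^{n-1}+\lambda\mathcal I^l(x_1^k),\qquad v_1=\sum_{i=0}^{n-1}\frac{v_{i+1}(0)}{i!}t^i+k\lambda\mathcal I^l(x_1^{k-1}v_1).$$

Put $q=l+(k-1)(n-1)\ge n$. Solving term by term shows that $x_1$ is $t^{n-1}$ times a power series in $\lambda t^q$ with all coefficients positive. In the same way, the forcing term $t^i$ contributes to $v_1$ the product of $t^i$ and such a series. For $i=0,\dots,n-1$, these infinite series occupy different residue classes of exponents modulo $q$. No nontrivial combination of them is a polynomial.

(b) The weights $(1,2,2)$ give $f^0=(\theta_1x_2,-x_1x_3,x_1x_2)$. This field conserves $\Gamma=x_3-x_1^2/(2\theta_1)$, and $\ddot x_1=-\theta_1\Gamma x_1-x_1^3/2$. For the solution starting at $(0,1/\theta_1,0)$,

$$x_1=t-\tfrac12\mathcal I^2(x_1^3),\qquad v_1=v_1(0)+\theta_1v_2(0)t-\theta_1v_3(0)\,\mathcal I^2x_1-\tfrac32\mathcal I^2(x_1^2v_1).$$

The forcing terms $1$, $t$ and $\mathcal I^2x_1$ contribute, respectively, $1$, $t$ and $t^3$ times a power series in $-t^4$ with all coefficients positive. The exponents lie in different classes modulo $4$, and the conclusion follows as in (a). $\square$

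Table 1 collects some values. The first two rows have $\dim\mathcal F=n$ and $\dim\mathcal F=2$, and follow from Lemma 1. The first shows that the neighbour estimator of Liu et al. (2017) is minimal when $(K,H)$ is observable. The second is a standard example of a linear immersion (cf. Brunton et al. (2016)). In the last row, $\mathcal F$ is spanned by $y$ and the observation space of the Lur'e system, so $r_d=nd+1$. There the filter can be shared although the oscillator cannot.

**Table 1. Least order of an exact neighbour estimator**

| Node dynamics | Output | $m(d)$ |
|---|---|---|
| $\dot x=Hx$, with $(K,H)$ observable | $Kx$ | $n$ |
| $\dot x_1=-x_1,\ \dot x_2=-x_2+x_1^2$ | $x_2$ | $2$ |
| Van der Pol or FitzHugh–Nagumo, in Lur'e form | $Kx$ | $2d$ |
| Lorenz | $x_1$ or $x$ | $3d$ |
| System of Proposition 1(a), followed by $\dot y=-y+Kx$ | $y$ | $nd+1$ |

To compare the three theorems, consider Lorenz nodes with $\theta=(10,28,8/3)$, $g(x)=x$ and $B=I_3$. A node with 100 neighbours needs exactly 300 states to reproduce $S(t)$. The system has a compact invariant set of positive entropy (Galias and Zgliczyński, 1998), so Theorem 2 applies with $\Omega$ a large absorbing ellipsoid.

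For Theorem 3, cut off $f$ smoothly outside a still larger ball. Take an undirected graph whose algebraic connectivity exceeds the Lipschitz constant of the resulting field. The sum of squared deviations from the mean then verifies Assumption 1. The proof of Theorem 3 bounds the inputs, and the differences between node and estimator states, by a multiple of $D(0)$. The ellipsoid remains invariant under small inputs, so the cut-off is never reached if the nodes start in it with $D(0)$ small. The network then synchronizes exponentially, and the same node uses 7 states for its neighbours instead of 300.

## 6 Conclusion

For analytic nodes, the least order of an exact neighbour estimator is a rank that eventually equals $\nu d+c$. Its slope is the dimension of the smallest nonlinear core of the node. Exact aggregation with bounded memory is therefore possible precisely for nodes that can be immersed in a linear system. For observable chaotic nodes, approximate prediction still requires memory proportional to the smaller of the degree and the silent period. Near synchrony, three estimators suffice under Assumption 1. It remains open whether two estimators suffice for arbitrarily long time-outs, and how much memory is needed under sustained packet loss.
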